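# A Single Reaction–Diffusion Medium Can Be a Universal Reservoir with Linear Readout

Claude

*Autonomous unpublished manuscript*

**A driven system read through $N$ variables has information processing capacity at most $N$. A continuous medium offers infinitely many variables, and we ask whether they suffice to compute everything. We prove that they do for a broad class of reaction–diffusion media in a periodic box, driven by a bounded sampled input through a fixed spatial mask. Suppose the concentrations stay bounded and the current input is almost surely nonzero. Then linear combinations of noiseless point measurements, taken at one instant in an arbitrarily small region, approximate every square integrable function of the input history. This holds for the Gray–Scott system when the autocatalyst stays bounded away from zero. For nonnegative inputs it also holds for every nonlinear polynomial reaction of one species, and for almost every polynomial kinetics of degree at least two with any number of species. The mask may be generic in the sense of Baire, or drawn from an explicit smooth random ensemble. In one dimension every bounded, nowhere smooth mask works. The result is qualitative: it does not bound the number of probes or the readout weights.**

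Physical reservoir computing¹ rests on a simple expectation. If a piece of nonlinear matter is driven by a signal and measured in enough places, some linear combination of the measurements should approximate any desired function of that signal. The matter is not designed for the task, and only the linear combination is trained.

Dambre, Verstraeten, Schrauwen and Massar² gave this expectation a precise form. They showed that $N$ linearly independent variables with fading memory have total capacity $N$. They also observed that a linear readout is universal if the variables span the whole Hilbert space of input functions as $N\to\infty$. Their one example with infinitely many variables was a Gray–Scott medium with a randomized input mask, but they did not determine whether it has this spanning property. The total capacity cannot decide the question, since a linear medium can also have capacity $N$ for every $N$.

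Existing universality theorems obtain the necessary nonlinear functions in other ways. Some place them in the readout³⁻⁵. Others choose the reservoir according to the target⁶˒⁷, use random networks of special architecture and growing size⁸, or build products of the inputs into the state⁹. The closest result for a single physical device appears to be that of Ehlers et al.¹⁰, whose theorem concerns a linear regime and uses polynomial readouts. Chemical universality has been obtained by designing the reactions¹¹˒¹², and the probing of continuous reservoirs has been studied numerically¹³.

Here we prove the spanning property for the Gray–Scott medium and for many others, under the conditions listed above. The equation, the domain, the mask and the input amplitude are fixed before the target is chosen. To our knowledge this is the first universality theorem with a linear readout for a fixed, undesigned nonlinear medium. Complete proofs are given in the supplementary information.

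## Results

**Driven media.** We consider $m$ species on the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. Their concentrations $x(t,r)\in\mathbb R^m$ obey
$$\partial_t x=D\Delta x+f(x)+u(t)\,w(r)\,v. \tag{1}$$
Here $D$ is a positive diagonal matrix and $f$ is a polynomial map. The vector $v\neq0$ says which species are fed, and the bounded real function $w$ is the *mask*. As in ref. 2, each input is held for a sampling period $T_S$. Thus $u(t)=u_{-j}$ for $-(j+1)T_S<t\le -jT_S$, with $u_{-j}$ in a compact interval $U$. A probe at $r$ returns $o\cdot x(0,r)$, for a fixed vector $o\ne0$.

**Definition 1.** Fix a compact set $S\subset\mathbb R^m$. A *past* is an input history $u^{-\infty}=(\dots,u_{-1},u_0)\in U^\infty$ together with a continuous mild solution of (1) on $t\le0$ with values in $S$. The set of pasts, with the topology of termwise convergence of inputs and locally uniform convergence of solutions, is denoted $\mathcal K$. A *linear readout in* $O\subset\mathbb T^d$ is a function on $\mathcal K$ of the form
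$$\hat z=\sum_{i=1}^N W_i\;o\cdot x(0,r_i),\qquad r_i\in O. \tag{2}$$

We do not assume that an input history has only one past, so multistable and chaotic regimes are included. For a random past and given probes $r_1,\dots,r_N$, the capacity² for a nonzero square integrable target $z$ is
$$C[X_N,z]=1-\min_{W}\mathbb E(\hat z-z)^2/\mathbb E z^2 .$$

**Kinetics and masks.** Write $g=D^{-1}f$ and $\bar v=D^{-1}v$. If $f$ has degree $K\ge2$, let $g_K$ be the part of $g$ of degree $K$, and let $M$ be the matrix of the linear map $\partial_{\bar v}^{K-1}g_K$.

**Definition 2.** The kinetics is *admissible* in either of two cases.

**(GS)** *Cubic autocatalysis.* Here $x=(a,b)$, $v=o=(1,0)$, $S\subset\{b>0\}$, and
$$f=(-ab^2+\alpha_0+\alpha_1a+\alpha_2b,\ \ ab^2+\beta_0+\beta_1b).$$
The real constants and the interval $U$ are arbitrary. This covers the Gray–Scott, Schnakenberg and Brusselator models.

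**(ND)** *Nondegenerate kinetics.* Here $U\subset[0,\infty)$ and $K\ge2$, and two conditions hold.

1. $M$ has $m$ distinct nonzero complex eigenvalues, and $\bar v,M\bar v,\dots,M^{m-1}\bar v$ form a basis.
2. Some eigenvalue of largest modulus has an eigenvector $e_b$ and a left eigenvector $b$, with $b(e_b)=1$, such that the following holds. The numbers $o\cdot e_b$, $b(D^{-1}e_b)$ and $b(g_K(e_b))$ are nonzero, and the derivatives of $b\circ g_K$ of order $K-1$ span all linear forms.

To describe the masks, put
$$\omega(\rho)=\frac{\rho}{\log(3+\rho)},\qquad \Omega(\xi)=(1+|\xi|)^{-d-1}\exp(-\omega(|\xi|)),\qquad \xi\in\mathbb Z^d .$$

**Definition 3.** A mask is *admissible* in either of two cases.

**(R)** *Rough masks.* Here $d=1$, and there is no open interval on which $w$ agrees almost everywhere with a $C^\infty$ function.

**(P)** *Masks with isolated spectral peaks.* Here $d\ge1$ and the Fourier coefficients satisfy $|\hat w|\le C\Omega$. For every $\zeta\in\mathbb Z^{d-1}$ there are $\gamma\neq0$ and frequencies $\xi_n=(\kappa_n,\zeta)$, with $\kappa_n\to\infty$, such that
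$$\hat w(\xi_n+\eta)/\Omega(\xi_n)\longrightarrow\gamma\,\mathbf 1_{\eta=0}\qquad\text{for each }\eta\in\mathbb Z^d .$$

These conditions are easy to meet.

**Proposition 4.**

1. *Let $U\subset[0,\infty)$. For $m=1$, every polynomial of degree at least two satisfies (ND). For any $m,D,v,o$ and $K\ge2$, Lebesgue almost every $f$ of degree $K$ satisfies (ND).*
2. *Let $\hat w(\xi)=\gamma_\xi\Omega(\xi)$, where $\gamma_0=0$ and the other $\gamma_\xi$ are uniform on the unit disc and independent apart from $\gamma_{-\xi}=\overline{\gamma_\xi}$. Then $w$ satisfies (P) almost surely.*
3. *The explicit mask $\sum_n\Omega(\xi_n)\cos(\xi_n\cdot r)$ satisfies (P) if $\xi_n=(2^n,\zeta_n)$ and $(\zeta_n)$ visits every point of $\mathbb Z^{d-1}$ infinitely often.*

Admissibility of a mask is unaffected by multiplying it by a nonzero constant or adding a trigonometric polynomial.

**Universality of a single medium.** Our main result is a uniform approximation theorem that involves no input statistics.

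**Theorem 5.** *Let the kinetics and the mask be admissible, and let $O\subset\mathbb T^d$ be any nonempty open set. Every continuous real function on $\mathcal K$ that vanishes where $u_0=0$ is a uniform limit of linear readouts in $O$.*

Continuous functions on $U^\infty$ are the fading memory functions of Boyd and Chua³. If $0\notin U$, all of them are therefore approximated uniformly. In terms of capacities we obtain the spanning property of ref. 2.

**Theorem 6.** *Let the kinetics and the mask be admissible. Consider any random past in $\mathcal K$ with $\mathbb P(u_0=0)=0$, and any probe positions $r_1,r_2,\dots$ dense in some nonempty open set. For every nonzero square integrable function $z$ of the input history,*
$$\lim_{N\to\infty}C[X_N,z]=1. \tag{3}$$

The inputs need not be independent. The probes need not depend on the target: independent uniform positions work almost surely. For a typical mask, the particular spectrum $\Omega$ is not needed either.

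**Theorem 7.** *Fix admissible kinetics, any dimension $d$, and $0\le j\le\infty$. There is a dense $G_\delta$ set of masks in $C^j(\mathbb T^d)$ for which the conclusion of Theorem 6 holds, and for which the conclusion of Theorem 5 holds for targets that depend only on the input history.*

**The mechanism.** Suppose a signed ensemble of pasts is invisible to all probes, so that the average of $o\cdot x$ vanishes on $O$. In one dimension, differentiating this identity in space and using (1) gives relations of the form
$$(\text{average of }F_1)+w(r)\,(\text{average of }F_2)=0,$$
where $F_1$ and $F_2$ are polynomials in the current input and the local state. The averages are smoother than the mask, so each must vanish separately. Each new identity can then be differentiated again. Spectral peaks produce the same splitting in higher dimensions.

The central step is algebraic. For admissible kinetics this process, combined with limits, reaches *all* polynomials in the local state. The local state determines the entire past, so the ensemble must vanish wherever $u_0\ne0$.

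**Connections with other areas.** Reducing density to a statement about annihilating measures follows Cybenko¹⁴. The polynomials generated by differentiation form an observation space in the sense of control theory¹⁵, with a space coordinate in the role of time. Lie algebras have been used in a related way to study observability of ensembles¹⁶. Splitting an identity by roughness is the idea behind Norris's lemma¹⁷ and its pathwise versions¹⁸. Our spectral version uses the convolution asymptotics of subexponential sequences¹⁹. The symmetric product used below comes from the control of mechanical systems²⁰.

Theorem 5 also has a statistical consequence. Among random pasts with $u_0\neq0$ almost surely, the mean observed profile on $O$ at one instant determines the whole probability law.

**Applications.** The medium of ref. 2, with periodic boundaries, is the case (GS) with $d=2$ and inputs uniform on $[-1,1]$. For a concrete regime, take feed rate $0.1$, kill rate $0.04$ and equal diffusion constants. There is a homogeneous equilibrium with $b\approx0.52$, at which the Jacobian has negative trace and positive determinant. For masks of small amplitude, the contraction principle gives each input history exactly one past in a small ball $S$ around this equilibrium, and this past has fading memory. With any small nonzero multiple of a mask from Proposition 4, every product of Legendre polynomials, of any degree and any delay, has capacity tending to one.

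Small amplitude is not required in general. For $f(x)=-x-x^3$, the maximum principle gives a unique bounded past at every amplitude. With nonnegative inputs, this medium on a circle is universal for almost every Brownian bridge mask.

Some hypotheses are indispensable. A stable affine medium has only affine readouts, and the same is true of Gray–Scott on the invariant set $b\equiv0$. When the past is unique, a constant mask makes all probes equal. When the past is unique and $f$ is odd, all readouts are odd functions of the inputs, so the restriction on $U$ in (ND) cannot simply be dropped.

## Discussion

The total capacity counts the functions that a system computes. Our results identify their closed span when a medium is probed ever more densely. For one species with stable polynomial kinetics, positive inputs and an admissible mask, there are just two outcomes. An affine reaction computes only affine functions, and any other reaction computes everything. In these media the trade-off between memory and nonlinearity² can govern the order in which functions become available, but it excludes none of them.

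The proof gives no rate. It extracts information from fine spatial structure, so the readout weights may be very large and sensitive to noise. Bounding the number of probes and the precision needed for a given task remains open.

For $d\ge2$ we do not settle individual rough masks, or a given mask with finitely many pixels. However, the proof of Theorem 7 shows that an error bound for a given readout survives small uniform changes of the mask. A sufficiently fine pixel approximation of a mask of type (P) therefore handles any prescribed finite list of targets to a prescribed accuracy.

## Supplementary information

**Regularity.** Bounded solutions with bounded forcing are uniformly Hölder continuous, so $\mathcal K$ is a compact metrizable space. All bounds below are uniform over $\mathcal K$. Write $x_k=\partial_t^kx(0,\cdot)$, with derivatives taken from the left.

The function $\omega$ is increasing. For $0\le\sigma\le\rho$,
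$$\omega(\sigma)+\omega(\rho)-\omega(\sigma+\rho)\ge\frac{\sigma}{\log(3+\sigma)}-\frac{\sigma}{\log(3+2\sigma)}\ge\sqrt\sigma-C .$$
Consequently
$$\Omega(\eta)\,\Omega(\xi-\eta)\le C\exp(-\sqrt{|\eta|})\,\Omega(\xi)\qquad\text{if }|\eta|\le|\xi-\eta|. \tag{4}$$
In this range $|\xi|\le2|\xi-\eta|$. Hence, for each $j\ge0$, the functions with Fourier coefficients $O((1+|\xi|)^{-j}\Omega(\xi))$ form an algebra.

**Lemma 8.** *(i) For some $\rho>0$, the map $t\mapsto x(t,\cdot)\in C(\mathbb T^d)$ extends from $(-\rho,0]$ to a bounded holomorphic map on $|t|<\rho$. Moreover,*
$$D\Delta x_k=x_{k+1}-\partial_t^kf(x)\big|_{t=0}-\delta_{k0}\,u_0wv. \tag{5}$$
*(ii) If $d=1$, $j\ge0$ and $w\in W^{j,\infty}$ on an interval, then each $x_k$ is bounded in $W^{j+2,\infty}$ there.*

*(iii) If $|\hat w|\le C\Omega$, then for each $k$ and all $\xi\ne0$,*
$$\hat x_k(\xi)=\delta_{k0}\,u_0\,\hat w(\xi)\,|\xi|^{-2}\,\bar v+O\big(|\xi|^{-4}\Omega(\xi)\big). \tag{6}$$

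*Proof.* The semigroup $\exp(zD\Delta)$ is uniformly bounded on $L^\infty$ for $|\arg z|\le\pi/4$. Start Duhamel's formula at time $-\tau$, with constant input $u_0$, and integrate along rays. For small $\tau\le T_S/2$, Picard iteration converges on the part $|z|\le2\tau$ of this sector, where $t=z-\tau$. That region contains the disc $|t|<\tau/2$, which proves (i). Statement (ii) follows from (5) by induction on the regularity, for all $k$ at once.

In (iii) the mask is smooth, so parabolic smoothing bounds $x(t,\cdot)$ in $C^{d+1}$ for $-T_S/2\le t\le0$. As in ref. 21, repeat the iteration in time-dependent norms,
$$\|\psi\|_z=\sup_\xi|\hat\psi(\xi)|\,(1+|\xi|)^{d+1}\exp\min\{\omega(|\xi|),\,|z||\xi|\}.$$
The exponent is increasing and subadditive in $|\xi|$, so these are algebra norms with a constant independent of $z$. The mask is bounded in all of them. Moving a distance $l$ along a ray increases the weight by at most $\exp(l|\xi|)$, while the semigroup contributes $\exp(-cl|\xi|^2)$. The iteration therefore converges for small $\tau$.

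For $|z|\ge\tau/2$ the exponent is at least $\omega(|\xi|)-C$. Cauchy's estimate gives $\hat x_k=O(\Omega)$ for each $k$. One use of (5) and the algebra property improves this to $O(|\xi|^{-2}\Omega)$. A second use gives (6). ∎

The same statements hold at every sampling time, and $x$ is analytic in $t$ inside each sampling interval.

We will use the following case of the Denjoy–Carleman theorem²². A function on $\mathbb R$ whose $n$th derivative is bounded by $(Cn\log n)^n$ for all $n\ge2$, and which vanishes to infinite order at one point, vanishes identically. Now $\sup_\rho\rho^n\exp(-\omega(\rho))\le(Cn\log n)^n$, as one sees by separating $\rho\le n^3$ from $\rho>n^3$. Restricting to lines gives:

**(Q)** *If $|\hat\psi(\xi)|\le C(1+|\xi|)^j\Omega(\xi)$ for some $j$, and $\psi$ vanishes to infinite order at a point, then $\psi\equiv0$.*

**The local state determines the past.** From now on the mask is admissible. Write $r=(s,y)$, with $y\in\mathbb T^{d-1}$; for $d=1$ there is no $y$. The *jet variables* at $r$ are the components of
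$$q_{k\beta}=\partial_y^\beta x_k(r),\qquad p_{k\beta}=\partial_s\partial_y^\beta x_k(r).$$
By Lemma 8, Vitali's theorem and interpolation, they are continuous on $\mathcal K\times\mathbb T^d$.

**Lemma 9.** *For every $r_0$, the input $u_0$ and the jet variables at $r_0$ separate the points of $\mathcal K$.*

*Proof.* Suppose two pasts share these data. On the last sampling interval their difference $\delta$ satisfies
$$\partial_t\delta=D\Delta\delta+B\delta, \tag{7}$$
where $B$ is a matrix polynomial in the two solutions.

First we show that $\delta(0,\cdot)=0$. In case (P), equation (7) and induction on the number of $s$-derivatives show that all derivatives of $\delta$ vanish at $(0,r_0)$. Then (Q) applies.

In case (R), analyticity gives $\delta(t,r_0)=\partial_s\delta(t,r_0)=0$ for $|t|<\rho$. Thus $\delta$ is the double integral from $r_0$ of $D^{-1}(\partial_t-B)\delta$. Iterate this identity $n$ times, using Cauchy's estimate on $n$ nested discs between the radii $\rho/2$ and $\rho$. This yields
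$$|\delta(0,r)|\le C(Cn)^n|r-r_0|^{2n}/(2n)!\longrightarrow0 .$$

Next comes the standard backward uniqueness argument²³. While $\delta\ne0$, put $\Lambda=\langle-D\Delta\delta,\delta\rangle/\|\delta\|_2^2$ and $R=(-D\Delta-\Lambda)\delta$. Then
$$\Lambda'=\frac{-2\|R\|_2^2+2\langle R,B\delta\rangle}{\|\delta\|_2^2}\le\tfrac12\|B\|_\infty^2,\qquad(\log\|\delta\|_2)'\ge-\Lambda-\|B\|_\infty .$$
A nonzero $\delta$ therefore cannot reach zero in finite time. Hence $\delta=0$ on $[-T_S,0]$.

Finally, equal states at time $-T_S$ force equal inputs $u_{-1}$. In case (P) this follows from (6) at that time, evaluated along a sequence of peaks. In case (R), subtract the two equations (5) with $k=0$ at that time to get
$$(u_{-1}-u'_{-1})\,wv=x_1-x_1'.$$
If the inputs differed, Lemma 8(ii) would improve the regularity of $w$ indefinitely, contradicting (R). We can now apply backward uniqueness to the preceding interval and continue by induction. ∎

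**Identities satisfied by an invisible ensemble.** Let $\mu$ be a finite signed measure on $\mathcal K$ that annihilates all linear readouts in $O$. Write $u$ for $u_0$. Let $\mathcal P$ be the algebra of polynomials in the jet variables whose coefficients are bounded complex Borel functions of $u$. For $F\in\mathcal P$ put $\langle F\rangle(r)=\int F\,d\mu$, with the jets evaluated at $r$. Define
$$\mathcal V=\{F\in\mathcal P:\ \langle F\rangle=0\text{ on }O\}.$$
By assumption $o\cdot q_{00}\in\mathcal V$. Let $\mathfrak g$ be the Lie algebra of derivations of $\mathcal P$ that annihilate functions of $u$ and preserve $\mathcal V$.

Regard the jet variables as the derivatives at the origin of two formal power series $q(t,y)$ and $p(t,y)$. An *expression* $Y$ is a vector of polynomials in $y$ and in the $(t,y)$-derivatives of $q$ and $p$, with coefficients as above. It defines a derivation $Y\cdot\partial_p$, which annihilates every $q_{k\beta}$ and sends $p_{k\beta}$ to $\partial_t^k\partial_y^\beta Y|_{t=y=0}$. The derivation $Y\cdot\partial_q$ is defined similarly. These are vector fields on the space of formal series, and their commutators are computed in the usual way. Put
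$$V=p\cdot\partial_q+\big(D^{-1}\partial_tq-\Delta_yq-g(q)\big)\cdot\partial_p .$$

**Lemma 10.** *The algebra $\mathfrak g$ contains $V$, and contains $u\varphi(y)\bar v\cdot\partial_p$ for every polynomial $\varphi$.*

*Proof.* Let $Z_\beta=u\,\bar v\cdot\partial/\partial p_{0\beta}$. By (5), on every past,
$$\partial_sF=VF-\sum_\beta(\partial_y^\beta w)\,Z_\beta F. \tag{8}$$
It therefore suffices to show that $F\in\mathcal V$ implies $Z_\beta F\in\mathcal V$ for all $\beta$.

*Case (R).* Integrating (8) gives $\langle VF\rangle=w\langle Z_0F\rangle$ almost everywhere on $O$. If $w\in W^{j,\infty}$ on an interval, Lemma 8(ii) places both averages in $W^{j+1,\infty}$ there. On any interval in $O$ where $\langle Z_0F\rangle$ is bounded away from zero, induction from $j=0$ makes $w$ smooth. By (R) there is no such interval, so $Z_0F\in\mathcal V$.

*Case (P).* Let $\xi'$ denote the last $d-1$ coordinates of $\xi$. By (6), each jet variable $\psi$, viewed as a function of $r$, satisfies
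$$|\hat\psi(\xi)|\le C(1+|\xi'|)^j(1+|\xi|)^{-1}\Omega(\xi) \tag{9}$$
for some $j$. By (4), bounds of this form are preserved by products. They thus hold for every $F\in\mathcal P$, and for $\langle F\rangle$. If $F\in\mathcal V$, then (Q) gives $\langle F\rangle\equiv0$ on the whole torus.

Fix $\zeta$ and the corresponding peaks $\xi_n$. Define
$$\mathcal E\psi(\eta)=\lim_n\kappa_n\hat\psi(\xi_n+\eta)/\Omega(\xi_n).$$
We claim that $\mathcal EF$ exists and is the Fourier transform of
$$i\gamma\sum_\beta(i\zeta)^\beta Z_\beta F. \tag{10}$$
For jet variables this follows from (6), and for functions of $u$ both sides vanish.

For a product $\psi_1\psi_2$, split the convolution according to which factor has the smaller frequency $\eta_1$. After multiplication by $\kappa_n/\Omega(\xi_n)$, the bounds (4) and (9) dominate each term by $C_\eta(1+|\eta_1|)^{2j}\exp(-\sqrt{|\eta_1|})$. Dominated convergence gives
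$$\mathcal E(\psi_1\psi_2)=\hat\psi_1*\mathcal E\psi_2+\hat\psi_2*\mathcal E\psi_1 .$$
The expression (10) obeys the same product rule, which proves the claim.

By (9) we may integrate the limit against $\mu$. For $F\in\mathcal V$ we obtain $\sum_\beta(i\zeta)^\beta\langle Z_\beta F\rangle=0$. This is a polynomial identity valid for all $\zeta\in\mathbb Z^{d-1}$, so every coefficient vanishes. ∎

**Rules for generating derivations.** Let $\mathcal Y$ be the space of expressions $Y$, not involving $p$, for which $Y\cdot\partial_p\in\mathfrak g$. Write $Y'[Z]$ for the linearization of $Y$ with respect to $q$ in the direction $Z$. We use five rules.

**(A)** If $Y\in\mathcal Y$, then $\mathfrak g$ contains
$$Y^\sharp:=[Y\cdot\partial_p,V]=Y\cdot\partial_q-Y'[p]\cdot\partial_p .$$

**(B)** The space $\mathcal Y$ is closed under the symmetric product $Y\star Z=Y'[Z]+Z'[Y]$. Indeed, $[Y^\sharp,Z\cdot\partial_p]=(Y\star Z)\cdot\partial_p$.

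**(C)** The space $\mathcal Y$ contains $u\varphi\bar v$ and $u\varphi\,\partial_{\bar v}g$. This follows from Lemma 10 and
$$[u\varphi\bar v\cdot\partial_q,V]=-u\big((\Delta_y\varphi)\bar v+\varphi\,\partial_{\bar v}g\big)\cdot\partial_p .$$

**(D)** Suppose $\chi Eq\in\mathcal Y$, where $E$ is a projection matrix and $\chi(u)$ is an indicator function. Give the jets of $Eq$ weight $1$, those of $Ep$ weight $-1$, and those of $(1-E)q$ and $(1-E)p$ weight $0$. Let $X\in\mathfrak g$ be a finite sum $\sum X_j$, where $X_j$ raises weight by $j$. Then $\chi X_j\in\mathfrak g$ for every $j\neq0$. Indeed, the $n$-fold commutator with $(\chi Eq)^\sharp$ is $\chi\sum_jj^nX_j$ for $n\ge1$, and we invert a Vandermonde matrix.

**(E)** Suppose $X_n\in\mathfrak g$ and $X$ is a derivation annihilating functions of $u$. If $X_n\psi\to X\psi$ boundedly and pointwise on $\operatorname{supp}\mu$, for every jet variable $\psi$ and every $r\in O$, then $X\in\mathfrak g$. This is dominated convergence.

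**Generating all polynomials.** Let $I\subset U$ be a Borel set and put $\chi=\mathbf 1_I(u)$. A *multiplier* $h$ is $\chi$ times a continuous function of $u$. We allow complex affine coordinates $q=(b,c_1,\dots,c_{m-1})$, with corresponding linear coordinates $(p_b,p_c)$ for $p$. The first basis vector is denoted $e_b$.

**Lemma 11.** *Suppose $o\cdot e_b\ne0$, and that $\mathcal Y$ contains*

- *(a) $\chi\varphi(y)\,b\,e_b$ for every polynomial $\varphi$;*
- *(b) $h\,b^je_b$ for every multiplier $h$ and every $j\ge0$;*
- *(c) $\chi\,(\alpha\partial_tb-\Delta_yb)\,e_b$ for some $\alpha\ne0$;*
- *(d) $\chi\,(c_ie_b+b\,n_i)$ for each $i$, where $n_i$ is a constant vector with zero $b$-component.*

*Then $\mu$ restricted to $\{u_0\in I\}$ is zero.*

*Proof.* Weights refer to the projection $Eq=b\,e_b$. Let $\mathcal L$ be the set of linear forms $\ell$ in the jet variables such that $h\ell^n\in\mathcal V$ for every $n\ge0$ and every multiplier $h$. We will show that $\mathcal L$ contains all linear forms.

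The set $\mathcal L$ is closed under limits within finite-dimensional spaces. Suppose also that $\chi X\in\mathfrak g$, where $X$ maps linear forms nilpotently to linear forms. Then $\exp X$ preserves $\mathcal L$, because $h((\exp X)\ell)^n$ is the finite sum $\sum_j(\chi X)^j(h\ell^n)/j!$.

*Step 1: one linear form.* The part of $V$ of weight $-2$ is $p_b\partial_b$, so $\chi p_b\partial_b\in\mathfrak g$ by (D). Applying $(\chi be_b)^\sharp$ to the observed variable gives $\chi b(0)\in\mathcal V$. Applying $\chi p_b\partial_b$ then gives $\chi p_b(0)\in\mathcal V$, and (b) gives $h\,b(0)^n\in\mathcal V$. Finally, $n$ applications of $\chi p_b\partial_b$ give $h\,p_b(0)^n\in\mathcal V$. Thus $p_b(0)\in\mathcal L$.

*Step 2: differential operators.* Let $\mathcal J$ consist of the scalar differential operators $J$ in $(t,y)$, with coefficients polynomial in $y$, for which $\chi(Jb)e_b\in\mathcal Y$. By (B), it is closed under $J\circ J'=JJ'+J'J$. It contains all polynomials $\varphi(y)$ and the operator $A=\alpha\partial_t-\Delta_y$. For $\varphi=y_iy_j$,
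$$A\circ(\varphi\circ A)-\varphi\circ(A\circ A)=[[A,\varphi],A]=-8\,\partial_{y_i}\partial_{y_j}.$$
Hence $\mathcal J$ contains all $\partial_{y_i}\partial_{y_j}$, and so also $\partial_t$. Taking products of commuting elements, it contains $\varphi(y)\partial_t^k$, and $\partial_t^k\partial_y^\beta$ for even $|\beta|$. For odd $|\beta|$, the operator $J=y_1\circ(\partial_t^k\partial_y^\beta\partial_{y_1})$ satisfies
$$(Jb)(0)=(\beta_1+1)\,\partial_t^k\partial_y^\beta b(0).$$
Thus every linear form in the jets of a scalar series equals $(J\,\cdot\,)(0)$ for some $J\in\mathcal J$. We also have
$$[p_b\partial_b,[p_b\partial_b,(Jb)\partial_{p_b}]]=-2(Jp_b)\partial_b ,$$
so $\chi(Jp_b)\partial_b\in\mathfrak g$ for all $J\in\mathcal J$.

*Step 3: the other species.* By (d) and (B), $\mathcal Y$ contains $Y=\chi\big((Jc_i)e_b+(Jb)n_i\big)$. Taking $Y\cdot\partial_p$, and the part of $-Y^\sharp$ of weight one, we find that $\mathfrak g$ contains $\chi$ times each of
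$$(Jc_i)\partial_{p_b}+(Jb)\,n_i\cdot\partial_p,\qquad (Jp_{c_i})\partial_{p_b}-(Jb)\,n_i\cdot\partial_q .$$
Both fields send linear forms in $p_b$ to forms in $(c,p_c)$, send those to forms in $b$, and annihilate forms in $b$. Apply their exponentials successively to $p_b(0)$. By Step 2 we can add any prescribed linear form $\ell_3(c,p_c)$, at the cost of some form in $b$. An exponential of $(Jb)\partial_{p_b}$ removes that form. Therefore $p_b(0)+\ell_3\in\mathcal L$ for every $\ell_3$.

*Step 4: all linear forms.* Fix $\ell_3$ and abbreviate $\ell_1(b)+\ell_2(p_b)+\ell_3$ as $(\ell_1,\ell_2)$. By Step 2, $\mathcal L$ is invariant under the shears
$$(\ell_1,\ell_2)\mapsto(\ell_1+\ell_2J,\ \ell_2),\qquad(\ell_1,\ell_2)\mapsto(\ell_1,\ \ell_2+\ell_1J),\qquad J\in\mathcal J .$$
By Step 3 it contains $(0,\mathrm{ev})$, where $\mathrm{ev}$ is evaluation at the origin.

If $d=1$, identify $\ell_1$ and $\ell_2$ with polynomials in $\partial_t$. Euclid's algorithm shows that the shears take $(0,1)$ to any coprime pair. Every pair is a limit of coprime pairs of bounded degree.

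If $d\ge2$, let $\ell_1$ and $\ell_2$ be given. Choose a multi-index $\nu$ whose entries all exceed the sum of their orders. The first shear reaches $(\ell_1+\varepsilon\,\mathrm{ev}\,\partial_y^\nu,\ \mathrm{ev})$. Let $J=y^{\nu-\beta}\partial_t^k$, with $|\beta|$ at most the order of $\ell_2$. Then $\ell_1J=0$, and
$$\mathrm{ev}\,\partial_y^\nu J=\frac{\nu!}{\beta!}\,\mathrm{ev}\,\partial_y^\beta\partial_t^k .$$
The second shear therefore reaches $(\ell_1+\varepsilon\,\mathrm{ev}\,\partial_y^\nu,\ \ell_2)$ for every $\varepsilon\neq0$. Let $\varepsilon\to0$.

Thus $\mathcal L$ contains all linear forms. Their powers span all polynomials, so $\chi\mu$ annihilates every polynomial in $u_0$ and the jet variables at a point $r_0\in O$. By Lemma 9 and the Stone–Weierstrass theorem, $\chi\mu=0$. ∎

**Proof of Theorem 5.** By the Hahn–Banach and Riesz theorems, it suffices to show that every $\mu$ as above is carried by $\{u_0=0\}$. We verify the hypotheses of Lemma 11.

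*Case (GS).* Take $I=U\setminus\{0\}$. Write $D=\operatorname{diag}(d_a,d_b)$ and $\theta=d_b/d_a$, and use the coordinates $b$ and $c=a+\theta b$. Then $o\cdot e_b=-\theta\ne0$, and $\bar v$ is a multiple of the second basis vector $e_c$. The $c$-component of $g$ is affine, and its $b$-component is
$$(cb^2-\theta b^3+\beta_0+\beta_1b)/d_b .$$
Rule (C) therefore gives $u\varphi b^2e_b\in\mathcal Y$. For monomials $m_1,m_2$ in $y,u,b$,
$$(b\,m_1e_b)\star(b\,m_2e_b)=\big(2+\deg_b(m_1m_2)\big)\,b\,m_1m_2\,e_b. \tag{11}$$
Hence $\varphi\,b\,P(ub)\,e_b\in\mathcal Y$ for every polynomial $P$ with $P(0)=0$.

Choose $R>0$ with $|ub|\le R/2$ on $U\times S$, and take $P_n(z)=1-(1-z^2/R^2)^n$. On $|z|\le R/2$ we have $P_n\to\mathbf 1_{z\ne0}$, and $z^jP_n^{(j)}(z)\to0$ for each $j\ge1$, boundedly and pointwise. Since $b$ is bounded away from zero on $S$, all jets of $\varphi bP_n(ub)$ converge boundedly to those of $\chi\varphi b$. Rule (E) gives (a).

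By (D), the parts of $V$ of weights $2$, $3$ and $4$ place the following in $\mathcal Y$:
$$\chi\big(d_b^{-1}\partial_tb-\Delta_yb-d_b^{-1}\beta_1b\big)e_b,\qquad\chi cb^2e_b,\qquad\chi b^3e_b .$$
The first, together with (a), gives (c).

The third, together with (11), gives $\chi\,b\,Q(ub,b^2)\,e_b\in\mathcal Y$ for every polynomial $Q$. On $b>0$, each function $u^ib^{j-1}$ is a smooth function of $(ub,b^2)$. It can therefore be approximated by such polynomials, with all derivatives, on compact sets. Rule (E) gives $\chi u^ib^je_b\in\mathcal Y$ for all $i,j\ge0$, and uniform approximation in $u$ gives (b).

Finally, $\chi e_b\star(\chi e_b\star\chi cb^2e_b)=2\chi c\,e_b$, which is (d). Lemma 11 finishes this case.

*Case (ND).* Suppose, for a contradiction, that the maximum $u_*$ of $u_0$ on $\operatorname{supp}\mu$ is positive. Put $\sigma=u^{K-1}$ and $\sigma_*=u_*^{K-1}$. The symmetric product with $u\bar v$ acts as $u\,\partial_{\bar v}$, so (C) gives $\sigma\varphi\,\partial_{\bar v}^{K-1}g\in\mathcal Y$. Since $M$ is invertible, we may move the origin of $q$ so that $\partial_{\bar v}^{K-1}g=Mq$. By (B),
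$$\varphi\,P(\sigma M)\,q\in\mathcal Y \tag{12}$$
for every complex polynomial $P$ with $P(0)=0$.

On $\operatorname{supp}\mu$, the spectrum of $\sigma M$ lies in the union $\Gamma$ of the segments $[0,\sigma_*\lambda_i]$, where the $\lambda_i$ are the eigenvalues of $M$. Lavrentiev's theorem, a case of Mergelyan's²², says that polynomials are uniformly dense in the continuous functions on any compact planar set with empty interior and connected complement. It applies to $\Gamma$. Since $M$ is diagonalizable, (E) extends (12) to all bounded pointwise limits $P$ of continuous functions on $\Gamma$ that vanish at zero. We make two choices.

First take $P=\mathbf 1_{z\neq0}$. Then $\mathbf 1_{u>0}\,q\in\mathcal Y$. Rule (D) for the identity projection, applied to $V$, gives
$$\mathbf 1_{u>0}\,g_K\in\mathcal Y,\qquad\mathbf 1_{u>0}\big(D^{-1}\partial_tq-\Delta_yq-g'(0)q\big)\in\mathcal Y. \tag{13}$$

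Next let $\lambda_1$ be the eigenvalue in Definition 2. Use eigencoordinates $(b,c)$ of $M$, and put $Eq=b\,e_b$. The eigenvalues are distinct and $|\lambda_1|$ is maximal, so the endpoint $\sigma_*\lambda_1$ lies on no other segment. Take $I=U\cap[u_*-\varepsilon,u_*]$, with $\varepsilon>0$ so small that the arc $\{\sigma\lambda_1:u\in I\}$ misses zero and the other segments. Choosing $P$ supported on this arc gives $h\varphi Eq\in\mathcal Y$ for every multiplier $h$. This includes (a).

Apply (D), now for $E$, to the two fields in (13). Their parts of highest weight give $\chi\,b(g_K(e_b))\,b^Ke_b$ and $\chi(\alpha\partial_tb-\Delta_yb+\text{const}\cdot b)e_b$, where $\alpha=b(D^{-1}e_b)\ne0$. We obtain (c), and also $\chi b^Ke_b\in\mathcal Y$.

The basis condition in (ND) implies $b(\bar v)\ne0$. Since $hEq\star u\bar v=uh\,b(\bar v)e_b$ and $u$ is bounded below on $I$, we have $he_b\in\mathcal Y$ for every multiplier. Symmetric products with $\chi e_b$ lower $\chi b^Ke_b$ to $\chi b^2e_b$. The identity $\chi b^2e_b\star hb^je_b=(j+2)hb^{j+1}e_b$ then gives (b).

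For (d), products of $u\bar v$ with $\sigma Mq$ show that $u\sigma^jM^j\bar v\in\mathcal Y$. Taking $K-1$ symmetric products of such vectors with $\mathbf 1_{u>0}g_K$ gives $u^nGq\in\mathcal Y$ for some $n\ge1$. Here $Gq$ is any derivative of $g_K$ of order $K-1$ along the basis $(M^j\bar v)$. A further product with $\chi u^{-n}Eq$ gives
$$\chi\big(b(Gq)\,e_b+b\,Ge_b\big)\in\mathcal Y .$$
By (ND), for each $i$ some linear combination of these $G$ satisfies $b(Gq)=c_i$. For that combination $b(Ge_b)=0$, so we have (d).

By Lemma 11, $\mu$ vanishes on $\{u_0\in I\}$. This contradicts the definition of $u_*$. ∎

**Proof of Theorem 6.** Continuous functions are dense in $L^2$ of any Borel probability measure on $\mathcal K$. Since $\mathbb P(u_0=0)=0$, multiplying by $\min(1,n|u_0|)$ shows that those vanishing at $u_0=0$ are already dense. By Theorem 5, so are the linear readouts in the given open set. The profiles $x(0,\cdot)$ are equicontinuous, so the probes of any readout can be replaced by nearby members of the sequence $(r_i)$ with arbitrarily small error. This proves (3). ∎

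**Proof of Theorem 7.** Fix $S$, $O$, $\varepsilon>0$, and a continuous function $z$ on $U^\infty$ that vanishes at $u_0=0$. Consider the set of masks for which some readout in $O$ has error less than $\varepsilon$ on every past.

This set is open in the uniform norm. Indeed, let $w_n\to w$ uniformly, and suppose that a readout which works for $w$ has error at least $\varepsilon$ on some past for each $w_n$. These pasts are uniformly Hölder continuous. A subsequence converges to a past for $w$ with error at least $\varepsilon$, which is a contradiction.

The set is dense in $C^j$. By Theorem 5, it contains every trigonometric polynomial plus any nonzero multiple of the explicit mask of Proposition 4.

Intersect these sets over a countable dense family of $z$, rational $\varepsilon$, a countable base of sets $O$, and compact sets $S$ exhausting $\mathbb R^m$, or $\{b>0\}$ in case (GS). Baire's theorem gives a dense $G_\delta$ set. The proof of Theorem 6, with continuous functions on $U^\infty$, applies to each of its members. ∎

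**Proof of Proposition 4.** For $m=1$, every condition in (ND) follows from the leading coefficient being nonzero.

For general $m$, the linear map $g_K\mapsto M$ is onto, so condition 1 fails only on a proper algebraic set. Allow complex coefficients, and consider pairs consisting of a $g_K$ for which $M$ has distinct eigenvalues and a choice of one eigenvalue. These pairs form a connected complex manifold, because matrices with a marked eigenvalue are the image of the connected space of ordered eigenbases and distinct eigenvalues.

Each requirement in condition 2 fails on an analytic subset of this manifold, and each of these subsets is proper. For $o\cdot e_b$ and $b(D^{-1}e_b)$, this is because $e_b$ and $b$ can be prescribed freely subject to $b(e_b)=1$. For the other two requirements, take coordinates $z_1,\dots,z_m$ in which $\bar v$ is the first basis vector, and set
$$g_K(z)=z_1^{K-1}(\lambda_1z_1,\dots,\lambda_mz_m)+(z_2^K+\dots+z_m^K)\,\bar v,\qquad\lambda_1>\dots>\lambda_m>0 .$$
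Then $M$ is diagonal with distinct entries. With $b=z_1$ we have $b\circ g_K=\lambda_1z_1^K+z_2^K+\dots+z_m^K$, which meets both requirements. Forgetting the marked eigenvalue is a finite covering, so the exceptional $g_K$ lie locally in a proper complex analytic set. The real points of such a set have measure zero.

For the random mask, fix $\zeta$ and $n$. Choose infinitely many disjoint lattice balls of radius $n$, centred at points $(\kappa,\zeta)$ with $\kappa>n$. Each has the same positive probability that $\gamma_\xi$ is within $1/n$ of one at its centre and within $1/n$ of zero elsewhere. These events are independent, so almost surely infinitely many occur. Since $\Omega(\xi+\eta)/\Omega(\xi)$ is bounded for fixed $\eta$, selecting one such centre for each $n$ gives (P) with $\gamma=1$.

For the explicit mask, take the subsequence on which $\zeta_n=\zeta$. The gaps between the frequencies tend to infinity, so (P) holds with $\gamma=1/2$. ∎
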